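# Exact worst-case exponents of a closed-loop primal-dual algorithm with growing feedback order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the accelerated autonomous primal-dual algorithm of Zhang, Sun, Li and Teo gains when the order $p$ of its gradient feedback grows with the number $N$ of iterations. We consider normalized smooth convex problems with linear equality constraints, and exactly solved subproblems. If $p/N\to\infty$, the worst-case error over problems with $m$ constraints in a fixed dimension $n>m$ is $N^{-(\kappa+o(1))N}$ with $\kappa=1/(2-2^{-m})$. Thus each constraint lowers the exponent, along the sequence $1,\frac23,\frac47,\dots$. Without a bound on the dimension, the exponent is $\frac12$. We also find the exponent whenever $p\to\infty$ and $p/N$ has a limit. For the increasing orders $p_k=k+1$, the dimension-free exponent is $\frac14$. In dimension $n>m$, under the step size monotonicity assumed in the original analysis, it is $1/(2+2\sqrt{1-4^{-m}})$. The lower bounds come from problems constructed for each $N$. The finite-dimensional upper bounds use the geometry of self-contracted sequences.

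**Keywords** Closed-loop control · Primal-dual algorithm · Lower bound · Self-contracted sequence

## 1 Introduction

### 1.1 Problem description

Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces. We study the problem

$$\min_{x\in\mathcal H} f(x)\quad\text{s.t.}\quad Ax=b, \tag{1}$$

where $f$ is convex with Lipschitz gradient and $A:\mathcal H\to\mathcal G$ is bounded and linear. The Lagrangian $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$ is assumed to have a saddle point $(x^*,\lambda^*)$, so that $\nabla f(x^*)+A^*\lambda^*=0$ and $Ax^*=b$.

For Problem (1), Zhang, Sun, Li and Teo [14] introduced the accelerated autonomous primal-dual algorithm (AAPDA). Given *orders* $p_k\in(1,\infty]$, put

$$\theta_k=1-1/p_k,\qquad g_k=\nabla_x\mathcal L(x_k,\lambda_k),\qquad T_k=\gamma_1+\dots+\gamma_k .$$

Starting from $y_1=x_1$, the algorithm reads

$$\begin{cases}\gamma_{k+1}=\|g_k\|^{-\theta_k},\\ y_{k+1}=y_k+\gamma_kg_k-2\gamma_{k+1}g_{k+1},\\ T_{k+1}x_{k+1}=T_kx_k+\gamma_{k+1}y_{k+1},\\ \lambda_{k+1}=\lambda_k+\gamma_{k+1}(Ay_{k+1}-b),\end{cases} \tag{2}$$

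and it stops if $g_k=0$. This is System (25) of [14], where $T_k$ is called $\tau_{k+1}$. The last three equations amount to a strongly convex subproblem, so they determine the next iterate uniquely. We measure the error by the largest of the primal-dual gap, the feasibility violation and the objective residual:

$$\mathrm{Err}_k=\max\{\mathcal L(x_k,\lambda^*)-\mathcal L(x^*,\lambda^*),\ \|Ax_k-b\|,\ |f(x_k)-f(x^*)|\}.$$

We take $\gamma_1=1$ and $\lambda_1=0$. Let $\mathcal P(n,m)$ be the class of problems and initial points such that $\nabla f$ is $1$-Lipschitz and

$$\dim\mathcal H\le n,\quad \operatorname{rank}A\le m,\quad \|A\|\le1,\quad \|x_1-x^*\|\le1,\quad\|\lambda^*\|\le1 .$$

Let $W_N(n,m)$ be the supremum of $\mathrm{Err}_N$ over the runs on $\mathcal P(n,m)$ that produce an $N$-th iterate. Let $W_N^\uparrow(n,m)$ be the same supremum restricted to runs with $\gamma_1\le\dots\le\gamma_N$. Our aim is to find these quantities when the order is large.

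### 1.2 Motivation and related works

For a fixed order $p$, [14, Theorem 3.1] gives $\mathrm{Err}_k=O(k^{-(3p-1)/(2p)})$, provided that the step sizes are non-decreasing. This exponent increases with $p$ but stays below $3/2$. The experiments in [14, Example 4.1] suggest that much more is true. They include the choice $p=k$, and the authors report that exponential convergence can occur. No theorem of [14] covers this observation. We therefore ask how far the rate can be improved by raising the order, and what limits the improvement.

#### 1.2.1 Closed-loop step sizes

Lin and Jordan [8] used the feedback $\mu^p\|\nabla f\|^{p-1}=\text{const}$ to model the acceleration of Monteiro and Svaiter [10] in continuous time. Attouch, Boţ and Nguyen [1] developed closed-loop time scaling and derived proximal algorithms from it. The dynamical system of [14] extends that of [8] to Problem (1). The version from which AAPDA is obtained has the rate $O(t^{-(p+1)/2})$.

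The power augmented Lagrangian method [11] and the ball-proximal point method [6] use related rules, in which the step size depends on the unknown new iterate. The latter corresponds to infinite order and terminates finitely. In (2), the step size depends on the previous gradient. We know of no earlier worst-case analysis of (2) with unbounded order.

#### 1.2.2 Worst-case constructions and self-contracted sequences

Two of our lower bounds prescribe a run and then recover the objective function. This approach comes from performance estimation [5, 12], and was recently applied to inertial methods in [13]. The third uses a function of Huber type, a familiar worst case [5].

Bounded self-contracted curves in $\mathbb R^n$ have finite length, by work of Manselli and Pucci [9] and of Daniilidis, David, Durand-Cartagena and Lemenant [3]. Applications to algorithms appear in [2, 3], and relaxed notions in [4]. We adapt their geometric argument. It does not apply directly to (2), because of inertia and of the motion of the multiplier.

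### 1.3 Main contributions

We consider three regimes as $N\to\infty$.

- **(S)** The order is constant, $p_k=p(N)$, with $p(N)\to\infty$ and $p(N)/N\to0$.
- **(C)** The order is constant, $p_k=p(N)$, with $p(N)/N\to c\in(0,\infty]$.
- **(L)** The orders are $p_k=k+1$. This is the experimental choice of [14], shifted by one because AAPDA requires $p>1$.

For $w\in[0,1]$, define $\kappa(w)$ as follows. In regime (C) with $c<\infty$, let $\kappa(w)=cr$, where $r$ is the smallest root of

$$(1-2r)(1-wr)=e^{-1/c}(1-2wr). \tag{3}$$

Otherwise, let

$$\kappa(w)=\frac1{2-w}\ \text{ in (C) with }c=\infty,\qquad \kappa(w)=\frac1{2+2\sqrt{1-w^2}}\ \text{ in (L)}. \tag{4}$$

Our results are the following.

- **Fixed dimension.** For $0\le m<n<\infty$, the worst-case error is $N^{-(\kappa(2^{-m})+o(1))N}$. This holds for $W_N$ in regime (C) and for $W_N^\uparrow$ in regime (L). The reason is that a singular value $\sigma$ of $A$ can slow down the algorithm while $1/\sigma\lesssim T_k\lesssim1/\sigma^2$, and only then. Each constraint therefore acts during one doubling of $\ln T_k$.

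- **Arbitrary dimension.** In regimes (C) and (L), we have $W_N(\infty,m)=N^{-(\kappa(0)+o(1))N}$ for every $m$, without any monotonicity assumption. In particular, the convergence observed in [14] is faster than exponential. In regime (S), neither $n$ nor $m$ affects the exponent: the worst-case error is $N^{-(1/2+o(1))p}$.

### 1.4 Organization

Section 2 proves the upper bounds, and Section 3 constructs the problems that attain them. Section 4 combines the two and discusses special cases. Section 5 concludes.

## 2 Upper bounds

In this section, we first obtain a dimension-free estimate from an energy inequality, and then refine it in finite dimension. Throughout, we write

$$d_k=\gamma_kg_k,\qquad\varepsilon_k=\|d_k\|,\qquad v_k=y_k+d_k,\qquad h(x)=\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*).$$

Then $h\ge0$ and $g_k=\nabla h(x_k)+A^*(\lambda_k-\lambda^*)$. By (2), for $k\ge2$,

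$$v_k=v_{k-1}-d_k=\frac{v_{k-1}+y_k}2,\qquad T_kx_k=\sum_{j\le k}\gamma_jy_j,\qquad T_k(Ax_k-b)=\lambda_k+Ax_1-b. \tag{5}$$

The next lemma uses the energy of [14], with $x^*$ replaced by an arbitrary point.

**Lemma 2.1** *Let $E_k(z)=T_kh(x_k)+\frac12\|v_k-z\|^2+\frac12\|\lambda_k-\lambda^*\|^2$. For $k\ge2$ and $z\in\mathcal H$,*

$$E_k(z)\le E_{k-1}(z)-\tfrac32\varepsilon_k^2+\gamma_k\big(h(z)+\langle\lambda_k-\lambda^*,Az-b\rangle\big). \tag{6}$$

*On $\mathcal P(\infty,\infty)$, we have $\|v_k-x^*\|\le4$, $\|\lambda_k-\lambda^*\|\le4$, $\|x_k-x^*\|\le7$, and*

$$\sum_k\varepsilon_k^2\le8,\qquad h(x_k)\le\frac{11}{2T_k},\qquad\|Ax_k-b\|\le\frac{11}{2T_k},\qquad\mathrm{Err}_k\le\frac{11}{T_k}. \tag{7}$$

*Proof.* By (5),
$$\tfrac12\|v_k-z\|^2-\tfrac12\|v_{k-1}-z\|^2=-\langle d_k,y_k-z\rangle-\tfrac32\varepsilon_k^2 .$$
Since $\gamma_k(y_k-z)=\gamma_k(x_k-z)+T_{k-1}(x_k-x_{k-1})$, convexity gives
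$$\gamma_k\langle\nabla h(x_k),y_k-z\rangle\ge T_kh(x_k)-T_{k-1}h(x_{k-1})-\gamma_kh(z).$$
The dual update gives
$$\gamma_k\langle\lambda_k-\lambda^*,A(y_k-z)\rangle\ge\tfrac12\|\lambda_k-\lambda^*\|^2-\tfrac12\|\lambda_{k-1}-\lambda^*\|^2-\gamma_k\langle\lambda_k-\lambda^*,Az-b\rangle .$$
These three relations yield (6).

Next, $\varepsilon_1\le2$ and $E_1(x^*)\le11/2$. Summing (6) with $z=x^*$ gives the first two bounds in (7). It also bounds $\|v_k-x^*\|$ and $\|\lambda_k-\lambda^*\|$ by $\sqrt{11}$. The remaining bounds follow from (5) and from $f(x)-f(x^*)=h(x)-\langle\lambda^*,Ax-b\rangle$. ∎

The feedback law in (2) can be written as

$$\ln\gamma_{k+1}-\ln\gamma_k=\theta_k\ln\frac1{\varepsilon_k}-\frac{\ln\gamma_k}{p_k}. \tag{8}$$

**Theorem 2.1** *Let $N\ge2$ and $S_N=\sum_{j<N}\theta_j\cdots\theta_{N-1}$. For arbitrary orders,*
$$W_N(\infty,\infty)\le11\,(8/S_N)^{S_N/2}.$$
*For a constant order $p$ and $N\ge p+8$,*
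$$W_N(\infty,\infty)\le\frac{11}{N-1}\Big(\frac8{N-p}\Big)^{\frac{(p-1)(N-p)}{2(N-1)}}.$$

*Proof.* For weights $a_j\in[0,\bar a]$ with sum $S>0$, Jensen's inequality and (7) give

$$\sum_ja_j\ln\frac1{\varepsilon_j}\ge\frac S2\ln\frac S{8\bar a}. \tag{9}$$

By (8), $\ln\gamma_k=\sum_{j<k}\theta_j\cdots\theta_{k-1}\ln(1/\varepsilon_j)$. The first claim follows from (9) with $\bar a=1$, together with $T_N\ge\gamma_N$.

For a constant order, the sum $\sum_{k=2}^N\ln\gamma_k$ has the weights $a_j=(p-1)(1-\theta^{N-j})$. Here $\bar a=p-1$ and $S\ge(p-1)(N-p)$. Apply (9) and $T_N\ge(N-1)(\gamma_2\cdots\gamma_N)^{1/(N-1)}$. ∎

**Remark 2.1** In regime (L), $S_N=(N-1)/2$. In regime (C), $S_N/N\to\int_0^1e^{-s/c}\,ds$. In both cases $S_N/(2N)\to\kappa(0)$.

For unnormalized data and $\gamma_1\ge1$, the same proof works with other constants. Hence, for $p_k=k$ or $p_k=k+1$, every run that does not stop satisfies $\mathrm{Err}_k\le k^{-(1/4-o(1))k}$. For fixed $p$, the second bound is $O(N^{-(p+1)/2})$.

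Theorem 2.1 only uses the fact that $\varepsilon_k$ is at most about $N^{-1/2}$ for most $k$. We now show when this improves to $N^{-1}$. The first ingredient is a counting version of the argument of [3, 4, 9].

**Lemma 2.2** *Let $0<\varepsilon\le3$. Let $z_1,\dots,z_M$ lie in a ball of radius $4$ in $\mathbb R^n$, at mutual distances at least $\varepsilon/4$. Suppose that*
$$\|z_i-z_j\|\le\|z_k-z_j\|+11\varepsilon\qquad(k<i<j).$$
*Then $M\le C_n/\varepsilon$, where $C_n$ depends only on $n$.*

*Proof.* Let $\varrho=1/(2n+2)$. Keep a maximal subfamily with mutual distances at least $11\varepsilon/\varrho$. By comparison of volumes, this reduces $M$ by a factor depending only on $n$. For $k<i<j$ in the subfamily,
$$2\langle z_i-z_k,z_j-z_k\rangle\ge\|z_i-z_k\|^2-22\varepsilon\|z_j-z_k\|-121\varepsilon^2\ge-2\varrho\|z_i-z_k\|\|z_j-z_k\|.$$
So, for fixed $k$, the unit vectors in the directions $z_j-z_k$, $j>k$, have mutual inner products at least $-\varrho$.

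Let $e$ be the point of least norm in their convex hull. It is a convex combination of at most $n+1$ of them, so $\|e\|^2\ge\frac1{n+1}-\varrho=\varrho$. Each of the unit vectors therefore has inner product at least $\sqrt\varrho$ with $e/\|e\|$. Approximating $e/\|e\|$ by an element $e_k$ of a fixed finite $\frac12\sqrt\varrho$-net of the sphere, we obtain
$$\langle e_k,z_j-z_k\rangle\ge\tfrac12\sqrt\varrho\,\|z_j-z_k\|\ge\varepsilon\qquad(j>k).$$
Hence each element of the net serves at most $1+8/\varepsilon$ indices $k$. ∎

Let $\ell=\lceil3\log_2N\rceil$. Call an index $k$ *regular* if $\gamma_j\le20^{j-k}\gamma_k$ for all $j\le k$. For such an index,

$$T_k\le2\gamma_k,\qquad T_j\le N^{-3}T_k\quad(j\le k-\ell). \tag{10}$$

Call an interval of indices $I=[k',k'']\subset[1,N]$ *nonresonant* if every nonzero singular value $\sigma$ of $A$ satisfies $\sigma T_{k''}\le N^{-3}$ or $\sigma^2T_{k'}\ge N^6$.

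**Proposition 2.1** *Consider a run on $\mathcal P(n,m)$ with $n<\infty$, and let $I$ be nonresonant. Let $J$ be the set of indices $k$ such that $k-2\ell,\dots,k$ are regular and belong to $I$. If $N$ exceeds an absolute constant and $\varepsilon\ge1/N$, then*
$$\#\{k\in J:\varepsilon_k\ge\varepsilon\}\le C_n'\,\ell^2/\varepsilon,$$
*where $C_n'$ depends only on $n$.*

*Proof.* All implied constants in this proof are absolute.

**Step 1: the multiplier is almost constant.** Let $\Pi$ be the orthogonal projector onto the span of the left singular vectors of $A$ with $\sigma^2T_{k'}\ge N^6$. Then
$$T_{k''}\|(\mathrm{Id}-\Pi)A\|\le N^{-3},\qquad\|\Pi\lambda\|\le N^{-3}T_{k'}^{1/2}\|A^*\lambda\|\quad(\lambda\in\mathcal G).$$
For regular $k\in I$, the inequality $\|\nabla h\|^2\le2h$, (7) and (10) give
$$\|A^*(\lambda_k-\lambda^*)\|\le\|g_k\|+\|\nabla h(x_k)\|=O(T_k^{-1/2}).$$
Thus $\|\Pi(\lambda_k-\lambda^*)\|=O(N^{-3})$. Using (5) for the component $\mathrm{Id}-\Pi$, we get

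$$\|\lambda_k-\lambda_i\|=O(N^{-3})\qquad\text{for regular }k,i\in I. \tag{11}$$

The same splitting and (7) give $T_k|\langle\lambda_k-\lambda^*,A(x_k-x_j)\rangle|=O(N^{-3})$ for $j\ge k$. By convexity of $h$, if $k\in I$ is regular and $T_j\ge N^3T_k$, then

$$0\le T_kh(x_k)\le T_k\langle g_k,x_k-x_j\rangle+O(N^{-3}). \tag{12}$$

**Step 2: reduction to peaks.** Call $k$ a *peak* if $k-\ell,\dots,k$ are regular and belong to $I$, and $\varepsilon_j\le2^{k-j}\varepsilon_k$ for all $j\le k$.

Given $k\in J$ with $\varepsilon_k\ge1/N$, let $\hat k$ maximize $2^j\varepsilon_j$ over $j\le k$. Then $\varepsilon_{\hat k}\ge\varepsilon_k$ and $2^{k-\hat k}\le3N$. So $\hat k$ is a peak within distance $\ell$ of $k$.

We split the peaks according to the dyadic size of $\varepsilon_k$ and the residue of $k$ modulo $2\ell$. It then suffices to prove the following, for each $\varepsilon\in[1/N,3]$: a set $K$ of peaks with $\varepsilon\le\varepsilon_k<2\varepsilon$ and mutual distances at least $2\ell$ has at most $C_n/\varepsilon$ elements.

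Let $k$ be a peak. From $y_j-y_{j-1}=d_{j-1}-2d_j$ we get $\|y_j-y_k\|\le4\cdot2^{k-j}\varepsilon_k$ for $j\le k$. By (5) and regularity, $\|x_k-y_k\|\le4\varepsilon_k\sum_{i\ge1}10^{-i}\le\varepsilon_k/2$. Hence

$$\|v_k-x_k\|\le\tfrac32\varepsilon_k,\qquad\langle d_k,v_k-x_k\rangle\ge\tfrac12\varepsilon_k^2. \tag{13}$$

Moreover, (5) gives
$$v_k=2^{-\ell}v_{k-\ell}+\sum_{j=k-\ell+1}^k2^{j-k-1}\,\frac{T_jx_j-T_{j-1}x_{j-1}}{\gamma_j}.$$
This is an affine combination. Since $\gamma_{j+1}\ge2\gamma_j$ in this range, the coefficients of $x_{k-\ell+1},\dots,x_k$ are nonnegative. The other two coefficients are $O(2^{-\ell})$. Therefore

$$\operatorname{dist}\big(v_k,\operatorname{conv}\{x_{k-\ell+1},\dots,x_k\}\big)=O(N^{-3}). \tag{14}$$

**Step 3: application of Lemma 2.2.** Let $k<j$ belong to $K$. By (10) and (12), $\langle d_k,x_k-x_i\rangle\ge-O(N^{-3})$ for $j-\ell<i\le j$. With (14) for $v_j$ and (13), this gives
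$$\langle d_k,v_k-v_j\rangle\ge\tfrac12\varepsilon_k^2-O(N^{-3})\ge\tfrac14\varepsilon_k^2 .$$
Thus $\|v_k-v_j\|\ge\varepsilon/4$.

Now let $k<i<j$ belong to $K$. Summing (6) with $z=x_j$ and using (7), we find $E_i(x_j)\le E_k(x_j)+O(T_i/T_j)$. By (10)–(13),
$$\begin{aligned}\|v_i-x_j\|^2&\le\|v_k-x_j\|^2+4\varepsilon_k\|x_k-x_j\|+O(N^{-3})\\&\le\|v_k-x_j\|^2+8\varepsilon\big(\|v_k-x_j\|+3\varepsilon\big)+\varepsilon^2\le\big(\|v_k-x_j\|+5\varepsilon\big)^2 .\end{aligned}$$
As $\|v_j-x_j\|\le3\varepsilon$, it follows that $\|v_i-v_j\|\le\|v_k-v_j\|+11\varepsilon$. Lemma 2.2 applied to $(v_k)_{k\in K}$ completes the proof. ∎

In regime (C), we use the convention $s/\infty=0$ and define

$$\Psi_w(M)=\int_0^{wM}\frac{ds}{1-s/c}+\int_{wM}^M\frac{ds}{1/2-s/c},\qquad0\le M<c/2. \tag{15}$$

The substitution $s=Ms'$ shows that $\Psi_w$ is strictly increasing. If $c=\infty$, then $\Psi_w(M)=(2-w)M$. If $c<\infty$, then
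$$e^{-\Psi_w(cr)/c}=\frac{(1-2r)(1-wr)}{1-2wr}.$$
Hence $\Psi_w(M)<1$ for $M<\kappa(w)$. If $w<1$, then also $\kappa(w)<c/2$ and $\Psi_w(\kappa(w))=1$.

**Theorem 2.2** *Let $n,m<\infty$ and $w=2^{-m}$. Then $W_N(n,m)\le N^{-(\kappa(w)-o(1))N}$ in regime (C), and $W_N^\uparrow(n,m)\le N^{-(\kappa(w)-o(1))N}$ in regime (L).*

*Proof.* Suppose not. By (7), along a subsequence of $N$ there are runs for which the non-decreasing functions
$$u_N(t)=\frac{\ln T_{\lceil tN\rceil}}{N\ln N},\qquad0<t\le1,$$
satisfy $u_N(1)\to M<\kappa(w)$. By Helly's theorem, we may assume that $u_N\to u$ pointwise. We may also assume that the rank of $A$ is constant, and that its nonzero singular values satisfy $\ln(1/\sigma_i)/(N\ln N)\to s_i\in[0,\infty]$. Put
$$\Omega=\bigcup_{s_i<\infty}[s_i,2s_i],\qquad\text{so that}\qquad\int_\Omega\frac{ds}s\le m\ln2 .$$
Let $a(s)=1/2$ on $\Omega$ and $a(s)=1$ elsewhere. Let $\omega(t)=c$ in regime (C) and $\omega(t)=t$ in regime (L). We claim that

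$$u'(t)\ge a(u(t))-\frac{u(t)}{\omega(t)} \tag{16}$$

at every $t\in(0,1)$ where $u$ is differentiable and $u(t)<\omega(t)/2$.

Fix a small $\eta>0$. Take $t'\in(t,1)$ so close to $t$ that $u(t')/\omega(t)<1/2-4\eta$. If $u(t)\notin\Omega$, require also that $[u(t),u(t')]\cap\Omega=\emptyset$. Let $I=[\lceil tN\rceil,\lceil t'N\rceil]$. Let $I_0=[1,\lceil t'N\rceil]$ in regime (C) and $I_0=I$ in regime (L). Uniformly on $I_0$, we have $\theta_k\to1$ and

$$\frac{\ln\gamma_k}{p_k}\le\Big(\frac{u(t')}{\omega(t)}+o(1)\Big)\ln N\le\big(\tfrac12-3\eta\big)\ln N. \tag{17}$$

Call $k$ *bad* if $\varepsilon_k>N^{-1/2+\eta}$. By (7), there are at most $B=8N^{1-2\eta}$ bad indices. By (8) and (17), $\ln(\gamma_{k+1}/\gamma_k)$ is at least $-\ln N$ for all $k\in I_0$. It is at least $\eta\ln N$ if $k$ is not bad.

The quantity $D_k=\max_{j\le k}\ln(20^{k-j}\gamma_j/\gamma_k)$ vanishes exactly at the regular indices, and
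$$D_{k+1}=\max\{0,\ D_k+\ln20-\ln(\gamma_{k+1}/\gamma_k)\}.$$
At the first index of $I_0$ we have $D_k\le N\ln20$. This is trivial in regime (C), and follows from the monotonicity of the step sizes in regime (L). A bad step raises $D_k$ by at most $2\ln N$. Any other step sends it to $0$ or lowers it by at least $\frac\eta2\ln N$. So the number of irregular indices in $I_0$ is at most
$$1+B+\frac{N\ln20+2B\ln N}{(\eta/2)\ln N}=o(N).$$
A regular index followed by an irregular one is bad. Hence the regular indices of $I$ form at most $B+1$ intervals, and the set $J$ of Proposition 2.1 satisfies $|I\setminus J|=o(N)$.

If $u(t)\notin\Omega$, then $I$ is nonresonant for large $N$, and Proposition 2.1 applies with $\varepsilon=N^{-1+\eta}$. If $u(t)\in\Omega$, we use the bound on the number of bad indices. In either case,
$$\ln(1/\varepsilon_k)\ge\big(a(u(t))-\eta\big)\ln N$$
for all but $o(N)$ indices of $I$. For the remaining indices, $\ln(1/\varepsilon_k)\ge-\ln3$. Sum (8) between the first and the last regular index of $I$, and use (10) and (17). In the limit,
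$$u(t')-u(t)\ge(t'-t)\Big(a(u(t))-\eta-\frac{u(t')}{\omega(t)}\Big).$$
Letting $t'\downarrow t$ and then $\eta\downarrow0$ proves (16).

We now treat the two regimes separately. We use repeatedly that the increment of a non-decreasing function is at least the integral of its derivative.

**Case I: regime (C).** Here $u\le M<c/2$. So (16) holds almost everywhere, and $u$ is strictly increasing. The function $t\mapsto\int_0^{u(t)}ds/(a(s)-s/c)$ has derivative at least $1$ almost everywhere. Therefore
$$1\le\int_0^M\frac{ds}{1-s/c}+\int_{\Omega\cap[0,M]}\frac{s}{(1-2s/c)(1-s/c)}\,\frac{ds}s .$$
The last integrand is increasing, and $\Omega$ has measure at most $m\ln2$ with respect to $ds/s$. So the last integral is at most the integral over $[wM,M]$. This gives $\Psi_w(M)\ge1$, which contradicts $M<\kappa(w)$.

**Case II: regime (L).** Let $\bar t=\sup(\{0\}\cup\{t:u(t)\ge t/2\})$. Since $M<1/2$, we have $\bar t<1$. On $(\bar t,1)$, inequality (16) shows that $u$ is strictly increasing and that $(tu)'\ge a(u)t$ almost everywhere.

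If $\bar t=0$, then $0<u(t)<t/2$ implies $u(t)\notin\Omega$ for small $t$. Then $tu(t)\ge t^2/2$, which is impossible. So $\bar t>0$ and $u(\bar t+)=\bar t/2$. Consider
$$\Phi(t)=\frac{tu(t)-t^2/4}{u(t)^2}=1-\Big(\frac t{2u(t)}-1\Big)^2 .$$
This is an increasing function of $u(t)/t\in(0,1/2]$, and $\Phi(\bar t+)=1$. Up to finitely many points, $(\bar t,1]$ is a finite union of open intervals $(t',t'')$ of two kinds.

- If $u\notin\Omega$ on $(t',t'')$, then $tu-t^2/2$ is negative and non-decreasing. Hence $u/t$ and $\Phi$ are non-decreasing.
- If $u\in\Omega$ on $(t',t'')$, within one component of $\Omega$, then $tu-t^2/4$ is non-decreasing. Hence $\Phi(t''-)\ge\Phi(t'+)\,u(t'+)^2/u(t''-)^2$.

Jumps of $u$ only increase $\Phi$. Thus $\Phi(1)\ge\exp(-2\int_\Omega ds/s)\ge w^2$. This means $M\ge\kappa(w)$, a contradiction. ∎

## 3 Lower bounds

In this section, we construct problems that attain the exponents of Section 2. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in the indices. We first recall the interpolation theorem for smooth convex functions.

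**Lemma 3.1** [12, Corollary 1] *Let $(x_k,q_k,f_k)$ be finitely many elements of $\mathbb R^n\times\mathbb R^n\times\mathbb R$. There is a convex function $f$ with $1$-Lipschitz gradient such that $f(x_k)=f_k$ and $\nabla f(x_k)=q_k$ for all $k$ if and only if*
$$f_j-f_k-\langle q_k,x_j-x_k\rangle\ge\tfrac12\|q_j-q_k\|^2\qquad\text{for all }j,k.$$

Let a matrix $A$ and nonzero vectors $d_1,\dots,d_N$ be given, and put $\varepsilon_k=\|d_k\|$. Define a *candidate run* by $\gamma_1=1$, $y_1=0$ and

$$\gamma_{k+1}=\Big(\frac{\gamma_k}{\varepsilon_k}\Big)^{\theta_k},\quad y_{k+1}=y_k+d_k-2d_{k+1},\quad x_k=\frac1{T_k}\sum_{j\le k}\gamma_jy_j,\quad\lambda_k=T_kAx_k,\quad g_k=\frac{d_k}{\gamma_k}. \tag{18}$$

**Lemma 3.2** *Add to a candidate run a point $x_{N+1}\in\ker A$, a multiplier $\lambda_{N+1}$, and $g_{N+1}=0$. Let $F_1,\dots,F_N\in\mathbb R$ and $F_{N+1}=0$. For $k<j\le N+1$, put*
$$\begin{aligned}P_{kj}&=F_j-F_k+\langle g_k,x_k-x_j\rangle-\langle\lambda_j-\lambda_k,Ax_j\rangle,\\Q_{kj}&=F_k-F_j-\langle g_j,x_k-x_j\rangle+\langle\lambda_j-\lambda_k,Ax_k\rangle,\\R_{kj}&=\tfrac12\|g_k-g_j+A^*(\lambda_j-\lambda_k)\|^2 .\end{aligned}$$
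*Suppose that $\min\{P_{kj},Q_{kj}\}\ge R_{kj}$ for all $k<j$. Then the candidate is the run of AAPDA for $b=0$ and some convex $f$ with $1$-Lipschitz gradient. The pair $(x^*,\lambda^*)=(x_{N+1},\lambda_{N+1})$ is a saddle point, and*
$$h(x_N)=Q_{N,N+1},\qquad f(x_N)-f(x^*)=F_N-\|\lambda_N\|^2/T_N .$$

*Proof.* For $f_k=F_k-\langle\lambda_k,Ax_k\rangle$ and $q_k=g_k-A^*\lambda_k$, the conditions of Lemma 3.1 are exactly the assumed inequalities. The resulting function satisfies $\nabla_x\mathcal L(x_k,\lambda_k)=g_k$ for $k\le N+1$. So (18) solves (2), whose solution is unique. The last two formulas follow by substitution. ∎

Next, we compute the step sizes of a candidate run. Fix $t_0\in[0,1]$, and let $a_0=1$ on $[0,t_0]$ and $a_0=1/2$ on $(t_0,1]$. Put
$$U(t)=\int_0^te^{-(t-s)/c}a_0(s)\,ds\ \text{ in (C)},\qquad U(t)=\frac1t\int_0^tsa_0(s)\,ds\ \text{ in (L)}.$$
In regime (C) we have $U'=a_0-U/c$, and we always require $U(t_0)<c/2$. Then $U<c/2$ on $[0,1]$. In both regimes, $U$ is strictly increasing.

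**Lemma 3.3** *Consider regime (C) or (L). Suppose that $\varepsilon_k=N^{-a_0(k/N)+o(1)}$, that $\varepsilon_k\le3\varepsilon_{k+1}$, and that $\max_k\varepsilon_k^2=o(\min_k\varepsilon_k)$. Then $G_k=\|g_k\|$ and $\gamma_k$ satisfy*

$$\gamma_k=N^{(U(k/N)+o(1))N},\qquad G_k=N^{-(U(k/N)+o(1))N},\qquad G_{k+1}=o(G_k),\qquad\gamma_k=o(\gamma_{k+1}). \tag{19}$$

*In particular, $T_k=(1+o(1))\gamma_k$, and $(j-k)G_j=o(G_k)$ for $j>k$.*

*Proof.* Since $G_{k+1}=\varepsilon_{k+1}G_k^{\theta_k}$, we have
$$\ln(1/G_k)=\sum_{j\le k}\theta_j\cdots\theta_{k-1}\ln(1/\varepsilon_j).$$
The product equals $e^{-(k-j)/(cN)}+o(1)$ in (C), and $j/k$ in (L). Convergence of Riemann sums gives the first two claims.

Next, $G_{k+1}/G_k=\varepsilon_{k+1}G_k^{-1/p_k}$. In (C), this is at most $N^{-1/2+U(1)/c+o(1)}=o(1)$. In (L), the displayed formula gives $G_k^{-1/p_k}\le(\min_j\varepsilon_j)^{-1/2}$, so the ratio is again $o(1)$. Finally, $\gamma_k/\gamma_{k+1}\le3G_{k+1}/G_k$. ∎

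We now give the main construction. The iterates first advance along $\ker A$ with steps of size about $1/N$. They then oscillate with steps of size about $N^{-1/2}$. This oscillation is made compatible with convexity by a slow drift of the multiplier, one coordinate after another.

**Theorem 3.1** *Let $0\le m<\infty$, and consider regime (C) or (L). If $m=0$ in regime (C), assume that $c>1/\ln2$. Let $M>\kappa(2^{-m})$. For every large $N$, there is a problem in $\mathcal P(m+1,m)$ whose run has increasing step sizes and primal-dual gap $h(x_N)\ge N^{-MN}$. If $m\ge1$, the feasibility violation and the objective residual obey the same lower bound.*

*Proof.* **Step 1: the constraints.** Let $w=2^{-m}$. If $m=0$, take $t_0=1$ and $A=0$; then $U(1)=\kappa(1)<M$. If $m\ge1$, we choose $t_0\in(0,1)$ such that

$$U(1)<M,\qquad U(1)<2^mU(t_0). \tag{20}$$

In regime (C), we may assume that $M$ is close to $\kappa(w)$. Then $\Psi_w(M)>1$, while the first integral in (15) is less than $1$. So, for some $y$ slightly larger than $wM$,
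$$t_0:=\int_0^y\frac{ds}{1-s/c}<1<t_0+\int_y^M\frac{ds}{1/2-s/c}.$$
Thus $U(t_0)=y$ and $U(1)<M<2^my$.

In regime (L), $U(t_0)=t_0/2$ and $U(1)=(1+t_0^2)/4$. For $t_0=2w\kappa(w)$, we get $U(1)=\kappa(w)=2^mU(t_0)$. The ratio $U(1)/U(t_0)$ decreases with $t_0$, so a slightly larger $t_0$ satisfies (20).

By (20), there are times $t_0<t_1<\dots<t_m=1$ and numbers $s_i$ with
$$U(t_i)/2<s_i<U(t_{i-1})\qquad(1\le i\le m).$$
Put $\sigma_i=N^{-s_iN}$. Write the points of $\mathbb R\times\mathbb R^m$ as $x=(\xi,x^\perp)$, and let $Ax=(\sigma_ix_i^\perp)_{i\le m}$.

**Step 2: the candidate run.** Let $k_i=\lfloor t_iN\rfloor$ for $0\le i\le m$, and let
$$\delta=\frac1{N\ln N},\qquad\beta=\frac1{\sqrt N\ln N}.$$
Prescribe
$$\varepsilon_1=\delta/8,\qquad\varepsilon_k=\delta\ \ (2\le k\le k_0),\qquad\varepsilon_{k_0+1}=3\beta,\qquad\varepsilon_k=\beta\ \ (k_0+2\le k\le N).$$
When $m=0$, we have $k_0=N$ and the last two prescriptions are void. These numbers determine the $\gamma_k$, and Lemma 3.3 applies. For $k\le N+1$, define
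$$\lambda_{k,i}=10\beta\sqrt{\nu_{k,i}},\qquad\nu_{k,i}=\#\{l\le k:\ k_{i-1}<l\le k_i+1\}.$$
Put $y_1^\perp=d_1^\perp=0$ and, for $2\le k\le N$,
$$y_{k,i}^\perp=\frac{\lambda_{k,i}-\lambda_{k-1,i}}{\sigma_i\gamma_k},\qquad d_k^\perp=\tfrac12\big(d_{k-1}^\perp+y_{k-1}^\perp-y_k^\perp\big).$$
These vectors vanish for $k\le k_0$. By (19) and $s_i<U(t_{i-1})$, they are all $O(N^{-3})$. We may thus define
$$d_k=\Big(\pm\sqrt{\varepsilon_k^2-\|d_k^\perp\|^2},\ d_k^\perp\Big).$$
The sign is $+$ for $k\le k_0+1$ and alternates afterwards. The candidate run (18) then has the prescribed $\varepsilon_k$, $y_k^\perp$ and $\lambda_k$. Writing $\xi_k$ for the first coordinate of $x_k$, we set
$$x_{N+1}=(\xi_N-\delta,0),\qquad F_k=\tfrac12\delta G_k\ \ (k\le k_0),\qquad F_k=-8\beta G_k\ \ (k_0<k\le N).$$

**Step 3: estimates for the iterates.** The first coordinate of $y_k$ decreases by $15\delta/8$ at $k=2$, and by $\delta$ at each $k\in[3,k_0]$. For $k>k_0$, it lies below its value at $k_0$ by $6\beta,\beta,4\beta,\beta,4\beta,\dots$, up to $o(\beta)$. By (19), $x_k-y_k$ is $o(\delta)$ for $k\le k_0$ and $o(\beta)$ for $k>k_0$. So the following hold for $k<j\le N+1$.

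- (a) If $k\le k_0$, then $\xi_k-\xi_j\ge(1-o(1))\delta$. If also $j\le k_0$, then $\|x_k-x_j\|\le2(j-k)\delta$.
- (b) If $k\le k_0<j\le N$, then $\xi_k-\xi_j\ge(1-o(1))\beta$ and $\|x_k-x_j\|\le7\beta+2(j-k)\delta$.
- (c) If $k>k_0$, then $\|x_k-x_j\|\le6\beta$.

The coordinates of $\lambda_k$ are nonnegative and non-decreasing, and at most two of them change at each step. Hence
$$\langle\lambda_j-\lambda_k,\lambda_j\rangle\le\|\lambda_j\|^2-\|\lambda_k\|^2\le200(j-k)\beta^2 .$$
For $k_0<j\le N$ we have $\beta/T_j\le G_j$, and for all other $j$ we have $Ax_j=0$. Thus

$$\langle\lambda_j-\lambda_k,Ax_j\rangle=o(\beta G_k). \tag{21}$$

If $k_{i-1}<k\le k_i$, then $\nu=\nu_{k,i}\ge1$ and $\nu_{j,i}\ge\nu+1$. Since $\sqrt\nu(\sqrt{\nu+1}-\sqrt\nu)\ge\sqrt2-1$ and $\varepsilon_k\le3\beta$, we get

$$\langle\lambda_j-\lambda_k,Ax_k\rangle\ge41\beta^2/T_k\ge13\beta G_k\qquad(k>k_0). \tag{22}$$

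Finally, $\lambda_{j,i}\ne\lambda_{k,i}$ only if $k\le k_i$. In that case, $2s_i>U(t_i)$ and (19) give $\sigma_i^2=o(\delta G_k)$. As $G_k\le G_1=\delta/8$,
$$R_{kj}\le\|g_k-g_j\|^2+\|A^*(\lambda_j-\lambda_k)\|^2\le\delta G_k/4 .$$

**Step 4: interpolation.** We check that $P_{kj}$ and $Q_{kj}$ are at least $\delta G_k/4$ for large $N$. Note that $g_k=(G_k,0)$ and $Ax_k=0$ for $k\le k_0$.

*Case I: $k\le k_0$, and $j\le k_0$ or $j=N+1$.* The multiplier terms vanish. By (a) and Lemma 3.3, both $P_{kj}$ and $Q_{kj}$ are at least $(\frac12-o(1))\delta G_k$.

*Case II: $k\le k_0<j\le N$.* By (b) and (21), $P_{kj}\ge(1-o(1))\beta G_k$. By (b),
$$Q_{kj}\ge\tfrac12\delta G_k+G_j\big(8\beta-7\beta-2(j-k)\delta\big)\ge\big(\tfrac12-o(1)\big)\delta G_k .$$

*Case III: $k>k_0$.* By (c) and (21), $P_{kj}\ge(8-6-o(1))\beta G_k$. By (c) and (22), $Q_{kj}\ge(13-8-o(1))\beta G_k$.

So Lemma 3.2 applies. Both $\|x_1-x^*\|$ and $\|\lambda^*\|$ are $O(1/\ln N)$, hence the problem lies in $\mathcal P(m+1,m)$. Its gap is $Q_{N,N+1}\ge\delta G_N/4$. If $m\ge1$, then also $\|Ax_N\|\ge\beta/T_N$ and $|f(x_N)-f(x^*)|\ge8\beta G_N$. By (19), each of these bounds equals $N^{-(U(1)+o(1))N}$, and $U(1)<M$. ∎

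When the dimension may grow with $N$, no constraint is needed.

**Theorem 3.2** *In regimes (C) and (L), $W_N^\uparrow(N+1,0)\ge N^{-(\kappa(0)+o(1))N}$.*

*Proof.* Take $A=0$, $t_0=0$ and $\beta=1/(\sqrt N\ln N)$. Then $U(1)=\kappa(0)$. With the standard basis $e_1,\dots,e_{N+1}$, define
$$d_1=\beta e_1/8,\qquad d_k=\tfrac12(d_{k-1}+\beta e_{k-1}+\beta e_k).$$
For $k\ge2$ we have $\beta/2\le\varepsilon_k\le\sqrt2\beta$, so Lemma 3.3 applies. Also $y_k=y_{k-1}-\beta(e_{k-1}+e_k)$, and hence $x_k=y_k+o(\beta)$. Extend this recursion to $k=N+1$, and put $x_{N+1}=y_{N+1}$ and $F_k=\beta G_k/6$.

For $j>k$, we have $\langle d_k,y_k-y_j\rangle=\beta\langle d_k,e_k\rangle\ge\beta\varepsilon_k/3$ and $\|x_k-x_j\|\le2(j-k)\beta$. Therefore
$$\min\{P_{kj},Q_{kj}\}\ge\big(\tfrac16-o(1)\big)\beta G_k,\qquad R_{kj}\le G_k^2\le\beta G_k/8 .$$
Since $\|x_{N+1}\|\le2\beta\sqrt{N+1}\to0$, Lemma 3.2 and (19) give the claim. ∎

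For smaller orders, a different example is needed. Its iterates cross the minimizer many times, but never land where the gradient is small.

**Theorem 3.3** *For all sufficiently large $N$ and every constant order $p\in[3,\infty)$,*
$$W_N^\uparrow(1,0)\ge\frac1{2N}\big(4\lceil\sqrt N\rceil\big)^{-(p+1)} .$$

*Proof.* Let $V=4\lceil\sqrt N\rceil$, $\zeta=1/V$, $G=\zeta^p$ and $\gamma=G^{-\theta}=\zeta/G$. By the intermediate value theorem, there is $\alpha\in(1/3,1/2)$ with $\alpha(V-1-\alpha)=V/2-2$. Set
$$g_1=\alpha^{-1/\theta}G\in[G,9G],\qquad x_1=\zeta(V-1+\alpha)-g_1\in(0,1).$$

Divide the indices $k\ge2$ into consecutive blocks labelled $B=V,V-4,\dots,8$. Block $B$ has $2B-4$ indices and a sign $S$. The signs alternate, starting with $S=1$. The blocks contain $V^2/4-4\ge N$ indices in total. Prescribe $g_k=SG$ on each block, and define $\gamma_k,y_k,x_k$ by (2). Then $\gamma_2=\alpha\gamma$, and $\gamma_k=\gamma$ for $k\ge3$.

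We claim that, at the $i$-th index $k$ of block $B$,
$$v_k=S\zeta(B-i),\qquad T_kx_k=x_1+S\gamma\zeta Z_i,\qquad Z_i=iB-\frac B2-\frac{i(i+3)}2 .$$
For $k=2$, this follows from $y_2=\zeta(V-1-\alpha)$ and the choice of $\alpha$. Each later step has $y_k=S\zeta(B-i-1)$, which matches $Z_i-Z_{i-1}$. The values at $i=2B-4$ coincide with those of the next block at $i=0$. This proves the claim by induction.

The sequence $Z_i$ is concave, and it equals $B/2-2\ge2$ at $i=1$ and at $i=2B-4$. Since $x_1\le1\le\gamma\zeta$ and $T_k\le N\gamma$, it follows that
$$Sx_k\ge\zeta/N\ge G\qquad(2\le k\le N).$$
Moreover, $x_1-y_2=2\alpha\zeta-g_1\ge\zeta/2$, so $y_2\le x_2\le x_1-\zeta/4$. For $k\ge3$ we have $|y_k|\le\zeta(V-3)\le y_2$, and hence $|x_k|\le x_2$.

Let $f(0)=0$, and let $f'$ be the odd piecewise linear function through $(0,0)$, $(G,G)$, $(x_2,G)$ and $(x_1,g_1)$, constant beyond $x_1$. For large $N$, it is non-decreasing and $1$-Lipschitz, and $f'(x_k)=g_k$ for all $k\le N$. So the prescribed sequence is the run of AAPDA on $f$. Finally, $f(x_N)\ge G|x_N|/2\ge\zeta^{p+1}/(2N)$. ∎

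## 4 The exact worst-case exponents

We can now combine the bounds of the previous two sections.

**Theorem 4.1** *Let either $0\le m<n<\infty$ and $w=2^{-m}$, or $n=\infty$, $0\le m\le\infty$ and $w=0$. As $N\to\infty$, the following hold.*

1. *In regime (S), $W_N(n,m)=N^{-(1/2+o(1))p}$.*
2. *In regime (C), $W_N(n,m)=N^{-(\kappa(w)+o(1))N}$.*
3. *In regime (L), $W_N^\uparrow(n,m)=N^{-(\kappa(w)+o(1))N}$. If $n=\infty$, the same holds for $W_N(n,m)$.*

*Statements 1 and 2 also hold for $W_N^\uparrow(n,m)$.*

*Proof.* Recall that $W_N^\uparrow\le W_N$. Statement 1 follows from Theorems 2.1 and 3.3. For $n=\infty$, statements 2 and 3 follow from Theorem 2.1, Remark 2.1 and Theorem 3.2.

For $n<\infty$, the upper bounds are Theorem 2.2. The lower bounds are Theorem 3.1, except when $m=0$ and $c\le1/\ln2$ in regime (C). In that case, (3) gives $\kappa(1)=c\min\{1/2,\,1-e^{-1/c}\}=c/2$, and Theorem 3.3 applies. ∎

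Two special cases of Theorem 4.1 are shown below.

| Exponent $\kappa$ | $m=0$ | $m=1$ | $m=2$ | $m<n<\infty$ | $n=\infty$ |
|---|---|---|---|---|---|
| $p/N\to\infty$, for $W_N$ | $1$ | $2/3$ | $4/7$ | $\dfrac{2^m}{2^{m+1}-1}$ | $1/2$ |
| $p_k=k+1$, for $W_N^\uparrow$ | $1/2$ | $2-\sqrt3$ | $8-2\sqrt{15}$ | $\dfrac1{2+2\sqrt{1-4^{-m}}}$ | $1/4$ |

The continuous-time rate $t^{-(p+1)/2}$ suggests an error $N^{-(1/2+o(1))p}$ for large $p$. In regime (S), the algorithm achieves this on every class. In regime (C), a single constraint is enough to prevent it.

**Corollary 4.1** *Let $n,m$ be as in Theorem 4.1, and consider regime (C) with $c<\infty$. Then $W_N(n,m)=N^{-(1/2+o(1))p}$ if and only if $n<\infty$, $m=0$ and $c\le1/\ln2$.*

*Proof.* The smallest root of (3) is less than $1/2$ when $w<1$. When $w=1$, it equals $\min\{1/2,\,1-e^{-1/c}\}$. ∎

**Remark 4.1** The matrices in Theorem 3.1 depend on $N$ and have very small singular values. This is unavoidable. If the nonzero singular values are at least $N^{-o(N)}$, then $\Omega\subset\{0\}$ in the proof of Theorem 2.2, and its conclusion holds with $w=1$. In particular, this applies to any single finite-dimensional problem in the class.

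**Remark 4.2** As in [14], we count iterations with exactly solved subproblems. Proximal methods can be made arbitrarily fast in this count by prescribing large step sizes [7]. Our lower bounds therefore describe the limits of the gradient feedback in (2). They are not oracle lower bounds for Problem (1).

## 5 Conclusion

We determined the worst-case exponent of AAPDA on normalized problems in three regimes of growing order. A large order gives factorial convergence, which accounts for the behavior reported in [14]. The gain from a constant order saturates once $p\gg N$. In a fixed dimension $n>m$, the limiting exponent is $1/(2-2^{-m})$, so it depends on the number of constraints but not on $n$.

Two cases remain open. One is the exact finite-dimensional exponent for $p_k=k+1$ without monotone step sizes. The other is the case $m=n<\infty$ in regimes (C) and (L), since our construction needs one unconstrained direction.
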